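\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ts}{\theta_*}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Multi-Scale Linear Stochastic Approximation: A Universal Step-Size\\ and the Minimax $\sqrt d/n$ Rate for Off-Policy Value Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

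\begin{document}
\maketitle

\begin{abstract}
Linear stochastic approximation (LSA) with a constant step-size and iterate averaging solves a $d$-dimensional system $A\theta=b$ from $n$ noisy samples at the rate $1/n$. For off-policy temporal difference learning, the known guarantees of this kind deteriorate with the spectrum of $A$. We give a multi-scale version of the GTD2 algorithm that is free of this dependence. It is itself a constant step-size LSA, it needs $O(d\log n)$ memory and time per sample, and its step-size is computed from $d$, $n$ and a bound on the data. Its error bound holds in every quadratic norm, and $A$ need not be Hurwitz or invertible.

For bounded features, rewards and parameter, the algorithm estimates the value of the target policy with mean squared error $\tilde O(\kappa\sqrt d/n)$, where $\kappa$ is a regularized coverage coefficient. For $d$ up to about $n^{2/3}$ we show that this is minimax optimal up to logarithms, among all estimators. The standard methods do not attain this rate. Least-squares temporal difference learning, with any ridge penalty, can have error $\Omega(\kappa d/n)$. Averaged GTD and GTD2 with constant step-sizes can have error $\tilde\Omega(\kappa/\sqrt n)$.
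\end{abstract}

\section{Introduction}
The basic incremental method for solving $A\theta=b$ from unbiased samples $(b_t,A_t)$ is the linear stochastic approximation (LSA) recursion
\begin{equation}\label{eq:lsa}
\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}),
\end{equation}
followed by averaging of the iterates \cite{pj}. Stochastic gradient descent (SGD) for least squares has this form. So do the temporal difference (TD) methods of reinforcement learning (RL), including the off-policy methods GTD and GTD2 \cite{gtd,gtd2}, which run \eqref{eq:lsa} on an enlarged state. Their appeal is a cost linear in the dimension $d$, whereas least-squares TD (LSTD) \cite{lstd} stores a $d\times d$ matrix.

\paragraph{Motivation and Contribution:}
For least squares, Bach and Moulines \cite{bm} proved that a step-size computed from a bound on the data gives prediction error $O(1/n)$, however small the eigenvalues of $A$ are. Lakshminarayanan and Szepesv\'ari \cite{ls} asked whether the TD class enjoys a similar guarantee. They obtained instance-dependent $O(1/n)$ bounds for Hurwitz $A$, and showed that bounded data do not in general admit a uniform step-size for \eqref{eq:lsa}. Kobeissi and Berthier \cite{kb} have since answered the question positively for on-policy TD(0), where the symmetric part of $A$ dominates a multiple of the feature covariance. Off policy, $A$ has no such structure. To our knowledge, the finite-time bounds available there for algorithms of near-linear cost are either of order $n^{-1/2}$ or involve inverse eigenvalues.

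We answer the off-policy question by changing the recursion. The contributions are these.
\begin{itemize}
\item \textbf{Finite-Time Bound} (Section~\ref{sec:main}). We construct a constant step-size LSA whose state consists of $O(\log n)$ vectors. We bound its residual in every quadratic norm, with no spectral assumption and no projection.
\item \textbf{Uniform Bounds} (Section~\ref{sec:uniform}). The algorithm estimates the value of a policy at the rate $\tilde O(\kappa\sqrt d/n)$, and no estimator improves on this by more than logarithms. We prove that ridge LSTD can be worse by a factor of about $\sqrt d$, and GTD and GTD2 by a factor of about $\sqrt n$.
\item \textbf{Universal Step-Size} (Section~\ref{sec:step}). The step-size needs no knowledge of the instance beyond a bound on the data. A second choice gives a guarantee that does not involve $d$.
\end{itemize}

\section{Notations and Definitions}
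We write $\norm{\cdot}$ for the Euclidean and operator norms, $\preceq$ for the positive semi-definite (PSD) order, and $\norm{x}_\Omega^2=x^*\Omega x$ for PSD $\Omega$. The Hermitian part of a matrix is $\re M=(M+M^*)/2$. The relation $X\lesssim Y$ means $X\le c_0Y$ for a universal constant $c_0$. For PSD $C$ we put
\[
C_\lambda=C+\lambda I,\qquad d_\lambda=\tr(CC_\lambda^{-1})\le\min\{d,\tr(C)/\lambda\}\quad(\lambda>0).
\]

\begin{definition}\label{def:ope}
An \emph{off-policy problem} consists of a Markov reward process with discount $\gamma\in[0,1)$, a feature map $\phi$ into $\R^d$, an initial distribution and an arbitrary sampling distribution over states. An observation $(\phi_t,r_t,\phi_t')$ contains the features of a sampled state, its reward and the features of its successor. It defines
\[
b_t=r_t\phi_t,\qquad A_t=\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad C_t=\phi_t\phi_t^\top ,
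\]
whose means are $b,A,C$. The class $\cP_d$ contains the problems with $\norm{\phi}\le1$ and $|r|\le1$ whose value function equals $\phi^\top\ts$ for some $\norm{\ts}\le1$. The \emph{policy value} is $J=\phi_0^\top\ts$, where the known vector $\phi_0$ is the mean feature of the initial state.
\end{definition}
Taking states to be state-action pairs gives the usual evaluation of a target policy from logged data. The Bellman equation implies $A\ts=b$.

\begin{definition}
For $\lambda\ge0$, the \emph{coverage} of a problem is $\kappa_\lambda=\inf\{\norm{y}^2_{C_\lambda}:A^\top y=\phi_0\}$.
\end{definition}
For invertible $A$ we have $\kappa_0=\phi_0^\top A^{-1}CA^{-\top}\phi_0$. Up to the normalization $(1-\gamma)^2$, this is the feature-dynamics coverage of Amortila et al.\ \cite{ahkj}. It can be small even when $A$ and $C$ are nearly singular. We use $\kappa_\lambda$ with $\lambda=\tilde O(\sqrt d/n)$, so the extra term $\lambda\norm{y}^2$ enters our bounds at order $n^{-2}$.

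\section{Problem Setup}
The upper bound holds for general linear systems.
\begin{assumption}\label{ass}
The triples $(b_t,A_t,C_t)\in\R^d\times\R^{d\times d}\times\R^{d\times d}$ are i.i.d.\ and square integrable, with means $b,A,C$, and $C$ is symmetric PSD. Further:
\begin{enumerate}
\item $\E[A_tA_t^\top]\preceq BC$ and $\E[C_tC_t^\top]\preceq BC$ for some $B>0$.
\item There are $\ts$ and $\sigma\ge0$ with $A\ts=b$ and $\E[(b_t-A_t\ts)(b_t-A_t\ts)^\top]\preceq\sigma^2C$.
\end{enumerate}
\end{assumption}
Problems in $\cP_d$ satisfy this with $B=4$ and $\sigma=3$. Any solvable system with $\norm{A_t}\le B$ and square integrable $b_t$ satisfies it with $C_t=BI$.

\paragraph{Multi-scale GTD:}
Let $n\ge2$, and let $L$ be an integer with $2^L\ge n$. Put $\rho_j=2^{-j}$ for $0\le j\le L$ and $\rho_{L+1}=0$. Put $p_j=1/2$ for $j<L$ and $p_L=1$. The algorithm stores vectors $w,u^j,x^j\in\R^d$, $0\le j\le L$, all initially zero. For $t=1,\dots,n$ it computes
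\begin{subequations}\label{eq:alg}
\begin{align}
w_t&=\frac{L\big[w_{t-1}+\alpha(b_t-A_t\theta_{t-1}-C_tw_{t-1})\big]+\sum_{j=1}^L\rho_ju^j_{t-1}}{L+\sum_{j=1}^L\rho_j},\label{eq:w}\\
u^j_t&=(1-\rho_j)u^j_{t-1}+\rho_jw_t,\label{eq:u}\\
x^j_t&=(1-\rho_{j+1})x^j_{t-1}+\alpha p_jA_t^\top u^j_{t-1},\qquad\theta_t=\theta_0+\textstyle\sum_{j=0}^Lx^j_t.\label{eq:x}
\end{align}
\end{subequations}
The output is the weighted average
\begin{equation}\label{eq:avg}
\thh=\sum_{t=0}^na_t\theta_t,\qquad\text{where}\quad a(z)=\sum_ta_tz^t=\Big(\frac{1+z+\dots+z^{m-1}}{m}\Big)^3,\quad m=\lceil n/3\rceil .
\end{equation}
The coefficients in \eqref{eq:alg} do not depend on $t$, so this is a constant step-size LSA on the stacked state. The weights $a_t$ are piecewise quadratic in $t$, and $\thh$ can be accumulated online. For the rank-one data of Definition~\ref{def:ope}, the memory and the time per sample are $O(dL)$.

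\paragraph{Performance Metric:}
We bound $\E\norm{A\thh-b}^2_\Omega$ for an arbitrary PSD matrix $\Omega$, which the algorithm does not need to know. If $A^\top y=\phi_0$, then $\Omega=yy^\top$ gives the squared error of the policy value. The choice $\Omega=C_\lambda^{-1}$ gives the regularized projected Bellman error. For invertible $A$, the choice $\Omega=A^{-\top}A^{-1}$ gives the parameter error studied in \cite{ls}.

\section{Main Results and Discussion}\label{sec:main}
All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{th:upper}
There is a universal constant $c\in(0,1/4]$ with the following property. Let Assumption~\ref{ass} hold, let $\alpha>0$ and $\lambda=1/(\alpha n)$, and suppose that
\begin{equation}\label{eq:cond}
L^3\big(\alpha B+\alpha^2B^2d_\lambda\big)\le c .
\end{equation}
Then, with $v^2=\sigma^2+B\norm{\theta_0-\ts}^2$, for every PSD $\Omega$,
\[
\E\norm{A\thh-b}_\Omega^2\;\lesssim\;\frac{v^2}{n}\left\{\tr(\Omega C_\lambda)+\frac{\norm{C_\lambda^{1/2}\Omega C_\lambda^{1/2}}}{\alpha B}\right\}.
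\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{th:lower}
Let $\gamma\in[1/2,1)$, $d\le n^2$ and $0<\kappa\le n/\sqrt d$. For every estimator $\hat J$ based on $n$ observations, there is a problem in $\cP_d$ with $A$ invertible, $C=I/(16d)$ and $\kappa_0=\kappa$ on which
\[
\E(\hat J-J)^2\ge\frac{\kappa\sqrt d}{300\,n}.
\]
\end{theorem}

\textbf{The two terms.} The trace term in Theorem~\ref{th:upper} is the variance of a mean of $n$ vectors with covariance $v^2C_\lambda$. The second term accounts for directions that $n$ samples identify only weakly. Condition \eqref{eq:cond} allows $1/(\alpha B)$ to be of order $\sqrt d$, up to logarithms. Theorem~\ref{th:lower} shows that a term of this size is necessary, even when $C$ is perfectly conditioned.

\textbf{Role of the vectors $x^j$.} GTD2 sets $\theta_t=\theta_{t-1}+\alpha A_t^\top w_{t-1}$. In weakly identified directions the errors $(A_t-A)^\top w_{t-1}$ add up like a random walk, and this in turn raises the noise in $w$. If $A_t$ is replaced by $A$, then \eqref{eq:u}--\eqref{eq:x} reproduce the same update of $\theta$ exactly. The difference lies in the noise. Level $j$ remembers about $2^j$ errors, but each involves $u^j$, an average of about $2^j$ values of $w$, for which $\norm{u^j}_C^2$ is of order $2^{-j}d$. Each level thus contributes variance of order $\alpha^2d$ instead of a variance that grows with time. This is why $\alpha\approx d^{-1/2}$ is possible.

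\textbf{Role of the averages in \eqref{eq:w}.} The mean dynamics of GTD2 can oscillate with very little damping, which would amplify the remaining noise. Pulling $w$ towards its own moving averages damps every frequency at a rate proportional to that frequency, up to a factor $L$.

\section{Uniform Bounds}\label{sec:uniform}
In this section $\gamma\in[1/2,1)$ (the upper bound holds for every $\gamma$), $\theta_0=0$, and
\[
L=\lceil\log_2n\rceil,\qquad\eps=\frac{\sqrt{dL^3}+L^3}{n}.
\]

\begin{corollary}\label{cor}
With the step-size $\alpha=c/(8n\eps)$, every problem in $\cP_d$ satisfies
\[
\E(\phi_0^\top\thh-J)^2\lesssim\kappa_\eps\,\eps .
\]
If $d\eps\le1$ and $0<\kappa\le n/\sqrt d$, then
\[
\frac{\kappa\sqrt d}{n}\;\lesssim\;\inf_{\hat J}\ \sup_{P\in\cP_d:\ \kappa_\eps\le\kappa}\E(\hat J-J)^2\;\lesssim\;\frac{\kappa\,(\sqrt{dL^3}+L^3)}{n}.
\]
\end{corollary}

Could LSTD have been used instead? Let $\hat b,\hat A,\hat C$ be the sample means. By \emph{ridge LSTD} we mean the minimum-norm minimizer of $\norm{\hat A\theta-\hat b}^2_{\hat\Omega}+\eta_1\norm{\theta}^2$. Here $\hat\Omega=I$ or $\hat\Omega=(\hat C+\eta_2I)^\dagger$ with a fixed $\eta_2\ge0$, and $\eta_1\ge0$ may depend on the data.

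\begin{proposition}\label{pr:lstd}
Let $n\ge3d\log(2d)$ and $0<\kappa\le n/d$. There is a problem in $\cP_d$ with $C=I/(16d)$ and $\kappa_0=\kappa$ on which every ridge LSTD estimate $\tilde\theta$ has $\E(\phi_0^\top\tilde\theta-J)^2\gtrsim\kappa d/n$.
\end{proposition}

Could the existing gradient methods have been tuned to do as well? They are given by $w_0=0$ and
\begin{equation}\label{eq:gtd}
w_t=w_{t-1}+\beta(b_t-A_t\theta_{t-1}-Q_tw_{t-1}),\qquad\theta_t=\theta_{t-1}+\alpha A_t^\top w_{t-1},\qquad\bar\theta=\tfrac1{n+1}\textstyle\sum_{t=0}^n\theta_t,
\end{equation}
with $Q_t=I$ for GTD and $Q_t=C_t$ for GTD2. We take $\beta\le2$, since otherwise $I-\beta Q_t$ is expansive for features of unit norm.

\begin{proposition}\label{pr:gtd}
Let $n$ exceed a universal constant. For either algorithm and any $\alpha>0$, $\beta\in(0,2]$, there is a problem in $\cP_1$ with $0<\kappa_\eps<\infty$ on which
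\[
\E(\phi_0\bar\theta-J)^2\gtrsim\frac{\kappa_\eps}{\sqrt n\,(\log n)^{7/2}} .
\]
\end{proposition}
On the same problems, multi-scale GTD has error $O(\kappa_\eps\log^3(n)/n)$.

\section{Related Work}
We begin with work outside RL.

\textbf{SGD for least squares.} The model for our result is \cite{bm}, and part 2 of Assumption~\ref{ass} is the structured noise condition used there. When specialized to least squares, Theorem~\ref{th:upper} is weaker than \cite{bm}: the step-size is smaller, and the initial error also multiplies the trace term.

\textbf{Weak instruments.} LSTD is an instrumental-variable estimator \cite{lstd}. Econometrics has studied the asymptotics of a fixed number of unknowns with $d\to\infty$ instruments. There, two-stage least squares is biased unless the instrument strength dominates $d$, jackknife estimators need it only to dominate $\sqrt d$, and the threshold $\sqrt d$ cannot be improved \cite{bekker,jive,cs,ms}. Theorem~\ref{th:lower} and Proposition~\ref{pr:lstd} are finite-sample RL versions of these known phenomena. The main new result is Theorem~\ref{th:upper}, which attains the threshold with $d$ unknowns, an arbitrary spectrum and near-linear memory. Like a jackknife estimator, our algorithm never multiplies a sample by itself. Streaming instrumental-variable methods with instance-dependent rates are given in \cite{crhb}.

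\textbf{Multi-scale methods.} The splitting in \eqref{eq:u}--\eqref{eq:x} is inspired by the dyadic decomposition of running sums in differential privacy \cite{dnpr,css}. That decomposition has a counterpart built from exponential averages \cite{dmpst}, and has been used for variance reduction \cite{arora}. Anchoring at geometrically spaced scales appears in \cite{az,cl}. Our proof uses the passivity and small-gain arguments of control theory \cite{zames}.

\textbf{Results for RL.} Table~\ref{tab} lists the closest bounds. For off-policy methods of linear cost, the saddle-point analysis of Liu et al.\ \cite{liu} gives $n^{-1/2}$, while the $1/n$ bounds of \cite{ls,li} depend on the spectrum. Na and Lee \cite{nl} treat singular $A$ by regularizing the objective.

For LSTD, Amortila et al.\ \cite{ahkj} prove a squared-error bound of order $d/n$ times the empirical coverage. They also prove a bound with the dimension-free leading term $\kappa_0/n$, whose burn-in and remainder may depend on $d$ and $1/\sigma_{\min}(A)$. Corollary~\ref{cor} shows that on $\cP_d$ the best uniform dependence on the dimension lies between the two, at $\sqrt d$. Their bounds hold with high probability and scale with the range of the value function. Ours hold in expectation and scale with $\norm{\ts}$, which can be larger outside $\cP_d$.

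\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Algorithm&Sampling&Memory&Squared error\\\hline
TD(0) \cite{kb}&on-policy&$d$&value function: $d/n$, free of eigenvalues\\
Projected GTD, GTD2 \cite{liu}&off-policy&$d$&residual: $n^{-1/2}$\\
GTD, GTD2 \cite{ls}; TDC \cite{li}&off-policy&$d$&$\tilde O(1/n)$, depends on eigenvalues\\
LSTD \cite{ahkj}&off-policy&$d^2$&policy value: (empirical coverage)$\,\cdot\,d/n$\\
Multi-scale GTD&off-policy&$d\log n$&policy value: $\tilde O(\kappa_\eps\sqrt d/n)$\\\hline
\end{tabular}
\caption{Finite-time bounds for i.i.d.\ data. Dependence on $\gamma$ and on the scale of the problem is omitted.}\label{tab}
\end{table}

\section{Choice of the Step-Size}\label{sec:step}
Since $d_\lambda\le d$, condition \eqref{eq:cond} holds for every instance of Assumption~\ref{ass} when
\[
\alpha=\frac{c}{2B(\sqrt{dL^3}+L^3)} .
\]
No online detection of instability, such as the heuristic proposed in \cite{ls}, is therefore required. This does not contradict the negative result of \cite{ls}, which concerns \eqref{eq:lsa} applied directly to the data.

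When $d$ is very large, one can use instead that $d_\lambda\le\tr(C)/\lambda\le\alpha n$ on $\cP_d$. Then \eqref{eq:cond} holds for $\alpha=c/(8(Ln^{1/3}+L^3))$. The first bound of Corollary~\ref{cor} follows in the same way with $\eps=(Ln^{1/3}+L^3)/n$, whatever the dimension.

\section{Conclusion}
A constant step-size and iterate averaging do give a uniform $\tilde O(1/n)$ rate off policy, provided the recursion works on logarithmically many time scales. For the policy value, the resulting rate $\kappa\sqrt d/n$ is optimal up to logarithms and is better than that of ridge LSTD. The results concern i.i.d.\ data and mean squared error, and the constants have not been optimized. We do not know whether the logarithmic factors in the error or in the memory are necessary.

\begin{thebibliography}{99}\small
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
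\bibitem{ahkj} P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.
\bibitem{ajx} P. Amortila, N. Jiang, T. Xie. A variant of the Wang--Foster--Kakade lower bound for the discounted setting. arXiv, 2020.
\bibitem{jive} J. Angrist, G. Imbens, A. Krueger. Jackknife instrumental variables estimation. J. Applied Econometrics, 1999.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem{bm} F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
\bibitem{bekker} P. Bekker. Alternative approximations to the distributions of instrumental variable estimators. Econometrica, 1994.
\bibitem{lstd} S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. Machine Learning, 1996.
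\bibitem{css} T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
\bibitem{cs} J. Chao, N. Swanson. Consistent estimation with a large number of weak instruments. Econometrica, 2005.
\bibitem{cl} L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.
\bibitem{crhb} X. Chen, A. Roy, Y. Hu, K. Balasubramanian. Stochastic optimization algorithms for instrumental variable regression with streaming data. arXiv:2405.19463, 2024.
\bibitem{dmpst} K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. FOCS, 2024.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{is} Y. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
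\bibitem{kb} Z. Kobeissi, \'E. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.
\bibitem{ls} C. Lakshminarayanan, C. Szepesv\'ari. Linear stochastic approximation: constant step-size and iterate averaging. arXiv, 2017.
\bibitem{li} G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001, 2023.
\bibitem{liu} B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan, M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. UAI, 2015.
\bibitem{ms} A. Mikusheva, L. Sun. Inference with many weak instruments. Review of Economic Studies, 2022.
\bibitem{nl} H. Na, D. Lee. R-GTD: a geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599, 2026.
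\bibitem{pj} B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control and Optimization, 1992.
\bibitem{gtd} R. Sutton, C. Szepesv\'ari, H. Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. NeurIPS, 2008.
\bibitem{gtd2} R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.
\bibitem{zames} G. Zames. On the input-output stability of time-varying nonlinear feedback systems. IEEE Trans. Automatic Control, 1966.
\end{thebibliography}

\appendix
\section{Analytic Preliminaries}\label{app:prelim}
\subsection{Additional Notations}
Dividing $(b_t,A_t,C_t)$ by $B$ and multiplying $\alpha$ by $B$ leaves the iterates and $d_\lambda$ unchanged. It divides $\lambda$, $\sigma^2$ and $v^2$ by $B$, and both sides of the bound in Theorem~\ref{th:upper} by $B^2$. In this appendix and in Appendix~\ref{app:upper} we therefore take $B=1$ and $\alpha\le1/4$. Jensen's inequality then gives $AA^\top\preceq C$ and $C^2\preceq C$, so $C\preceq I$.

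Let $\varrho=1-1/n$. \emph{The circle} means $\{|z|=\varrho\}$, and $\oint$ is the average over it with respect to arc length. For $|z|<1$ define the scalars
\[
q=1-z,\quad D_j=1-(1-\rho_j)z,\quad g=\frac q\alpha\Big(1+\frac1L\sum_{j=1}^L\frac{\rho_j}{D_j}\Big),\quad\mu=\re g,\quad Q=\frac{|q|}{\alpha\mu},
\]
and the matrices
\[
S=C+\mu I,\qquad K_0=gI+zC-\alpha(1+z)AA^\top,\qquad K=K_0+\frac\alpha qAA^\top=gI+zC+\frac{\alpha z^2}{q}AA^\top .
\]

\subsection{Scalar and Matrix Estimates}
\begin{lemma}\label{lm:scalar}
For $|z|<1$ we have $\alpha\mu\ge\re q>0$, $|g|\le2|q|/\alpha$ and $Q\ge1/2$. On the circle,
\[
|q|\ge\frac1n,\qquad\mu\ge\lambda,\qquad Q\le13L,\qquad\sum_{j=0}^L\frac{\sqrt{\rho_j}}{|D_{j+1}|}\lesssim|q|^{-1/2}.
\]
Moreover $\oint|q|^{-2}\le n$, $\oint|D_j|^{-2}\le1/\rho_j$ for $j\le L$, and $\oint\mu^{-1}\lesssim\alpha L^2$.
\end{lemma}
\begin{proof}
Since $D_j=\rho_j+(1-\rho_j)q$ and $\re q>0$,
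\[
\max\{\rho_j,(1-\rho_j)|q|\}\le|D_j|\le\rho_j+|q| .
\]
Hence $|g|\le2|q|/\alpha$. For $1\le j\le L$,
\[
\re\frac{\rho_jq}{D_j}=\rho_j\,\frac{\rho_j\re q+(1-\rho_j)|q|^2}{|D_j|^2}\ge\frac{\rho_j|q|^2}{2(\rho_j+|q|)^2}>0 .
\]
So $\alpha\mu\ge\re q$, and $\mu\le|g|$ gives $Q\ge1/2$.

On the circle $\re q\ge1/n$, so $\mu\ge\lambda$ and $\rho_L\le|q|\le2$. Thus some $j\in\{1,\dots,L\}$ has $|q|/\rho_j\in[1,4]$. For this $j$ the last display is at least $2|q|/25$. It follows that $\alpha\mu\ge|q|/(13L)$, that is, $Q\le13L$.

On the circle we also have $|D_{j+1}|\ge\frac12\max\{\rho_j,|q|\}$ for $0\le j\le L$; for $j=L$ use $D_{L+1}=q$. The sum over $j$ splits into two geometric series, over $\rho_j\le|q|$ and over $\rho_j>|q|$, and each is $O(|q|^{-1/2})$.

The first two integrals follow from Parseval's identity, which gives $\oint|1-sz|^{-2}=1/(1-s^2\varrho^2)$ for $s\in[0,1]$. For $z=\varrho e^{i\omega}$ with $|\omega|\le\pi$, we have $|q|^2=n^{-2}+4\varrho\sin^2(\omega/2)\gtrsim n^{-2}+\omega^2$. Hence $\oint|q|^{-1}\lesssim L$, and $\oint\mu^{-1}\le13\alpha L\oint|q|^{-1}\lesssim\alpha L^2$.
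\end{proof}

\begin{lemma}[Resolvent bounds]\label{lm:res}
Let $|z|<1$. Then $\re K\succeq\re K_0\succeq S/2$, so $K$ is invertible. For all complex vectors $F$ and $G$:
\begin{enumerate}
\item[(a)] $\norm{K^{-1}F}_S\le2\norm{F}_{S^{-1}}$.
\item[(b)] If $W=-zK^{-1}AG$ and $\Theta=G+(\alpha z/q)A^\top W$, then $\norm{W}_S^2+\mu\norm{\Theta}^2\lesssim\mu Q^2\norm{G}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Using $z=1-q$, $AA^\top\preceq C\preceq I$ and $\re q\le\alpha\mu$,
\[
\re K_0=\mu I+C-(\re q)C-\alpha(1+\re z)AA^\top\succeq(1-\alpha)\mu I+(1-2\alpha)C\succeq S/2 .
\]
Also $\re(\alpha/q)>0$, so $\re K\succeq\re K_0$. If $KW=F$, then $\frac12\norm{W}_S^2\le\re(W^*F)\le\norm{W}_S\norm{F}_{S^{-1}}$. This is (a).

For (b), put $Y=(\alpha/q)A^\top W$, so that $\norm{A^\top W}=Q\mu\norm{Y}$. Multiplying $KW=-zAG$ by $W^*$ gives
\[
W^*K_0W+\frac\alpha q\norm{A^\top W}^2=-z(A^\top W)^*G .
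\]
The right side has modulus at most $\Pi=Q\mu\norm{Y}\norm{G}$. Taking real parts gives $\norm{W}_S^2\le2\Pi$. Since $|g|\le2Q\mu$ and $Q\ge1/2$,
\[
|W^*K_0W|\le|g|\norm{W}^2+(1+2\alpha)\norm{W}_C^2\le3Q\norm{W}_S^2\le6Q\Pi .
\]
Taking moduli in the identity now gives $Q\mu\norm{Y}^2\le\Pi+6Q\Pi\le8Q\Pi$. Hence $\norm{Y}\le8Q\norm{G}$. It follows that $\norm{W}_S^2\le16\mu Q^2\norm{G}^2$ and $\norm{\Theta}\le10Q\norm{G}$.
\end{proof}

\begin{lemma}[Passivity]\label{lm:pass}
The matrix $M(z)=\begin{bmatrix}K_0&A\\-A^\top&(q/\alpha)I\end{bmatrix}$ is invertible for $|z|<1$, and
\[
\oint M^{-1}\diag(C,0)\,M^{-*}\preceq4\alpha I,\qquad\oint M^{-*}M^{-1}\preceq4\alpha^2nI .
\]
\end{lemma}
\begin{proof}
The matrix $\re M=\diag(\re K_0,\alpha^{-1}(\re q)I)$ is positive definite for $|z|<1$. So $M^{-1}$ exists and is analytic there. We have
\[
M^{-1}(\re M)M^{-*}=M^{-*}(\re M)M^{-1}=\re(M^{-1}).
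\]
By the mean value property, the average of this matrix over the circle is $\re(M(0)^{-1})$. This is at most $2\alpha I$, because $\re M(0)\succeq I/(2\alpha)$. On the circle, $\re M\succeq\frac12\diag(C,0)$ and $\re M\succeq\frac\lambda2I$. Both claims follow, using $1/\lambda=\alpha n$.
\end{proof}

\section{Proofs}\label{app:proofs}
\subsection{The Upper Bound}\label{app:upper}
\paragraph{Error Recursion.}
For the analysis, continue \eqref{eq:alg} beyond time $n$ with $(b_t,A_t,C_t)=(b,A,C)$. This does not affect $\thh$. Let $e_t=\theta_t-\ts$ and $R=\norm{e_0}$. For $t\ge1$ define
\[
\zeta_t=(b_t-A_t\ts)-(A_t-A)e_{t-1}-(C_t-C)w_{t-1},\qquad\xi^j_t=(A_t-A)^\top u^j_{t-1}.
\]
Each sample is independent of the preceding iterates. By induction, these are therefore square integrable martingale differences. They vanish for $t>n$. By \eqref{eq:u}, the update \eqref{eq:w} is equivalent to
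\begin{equation}\label{eq:wrec}
(w_t-w_{t-1})+\frac1L\sum_{j=1}^L(u^j_t-u^j_{t-1})=\alpha(\zeta_t-Ae_{t-1}-Cw_{t-1}).
\end{equation}
Let $W,\Theta,U^j,X^j,N,\Xi^j$ be the generating series of $w_t,e_t,u^j_t,x^j_t,\zeta_t,\xi^j_t$; for example, $W=\sum_tw_tz^t$. Then
\[
U^j=\frac{\rho_jW}{D_j},\qquad X^j=\frac{\alpha p_j(zA^\top U^j+\Xi^j)}{D_{j+1}} .
\]
Since $zp_j\rho_j=z(\rho_j-\rho_{j+1})=D_j-D_{j+1}$, with $D_0=1$ and $D_{L+1}=q$, we have the telescoping identity
\[
\sum_{j=0}^L\frac{zp_j\rho_j}{D_jD_{j+1}}=\frac1q-1=\frac zq .
\]
Together with \eqref{eq:wrec}, this yields
\begin{equation}\label{eq:sys}
(gI+zC)W+zA\Theta=N,\qquad\Theta=\frac{e_0}q+H+\frac{\alpha z}qA^\top W,\qquad H:=\alpha\sum_{j=0}^L\frac{p_j\Xi^j}{D_{j+1}} .
\end{equation}
Eliminating $\Theta$ gives $KW=N-zA(e_0/q+H)$.

So far these are identities of formal power series. But $N$ and $\Xi^j$ are polynomials, and $K^{-1}$, $1/q$ and $1/D_j$ are analytic for $|z|<1$. Hence all the series converge for $|z|<1$ and the identities hold there. We split $(W,\Theta)$ into three parts:
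\begin{align*}
W^N&=K^{-1}N,&\Theta^N&=(\alpha z/q)A^\top W^N,\\
W^0&=-zK^{-1}Ae_0/q,&\Theta^0&=e_0/q+(\alpha z/q)A^\top W^0,\\
W^H&=-zK^{-1}AH,&\Theta^H&=H+(\alpha z/q)A^\top W^H .
\end{align*}
The proof tracks the two quantities
\[
\cU=\frac1n\max_{|z|=\varrho}\E\norm{W(z)}_C^2,\qquad
\cV=\frac1n\max_{y\in\R^d,\,\norm{y}=1}\max\Big\{\oint\E|y^\top W|^2,\ \oint\E|y^\top\Theta|^2\Big\}.
\]
Both are finite, because $W$ and $\Theta$ are linear in finitely many square integrable vectors, with coefficients that are continuous on the circle.

\begin{lemma}[Noise]\label{lm:noise}
At every point of the circle,
\[
\E[NN^*]\preceq3n(\sigma^2+2\cV)\,C,\qquad\E\norm{H}^2\lesssim\frac{\alpha^2n\,\cU}{|q|}.
\]
\end{lemma}
\begin{proof}
Martingale differences are orthogonal, so $\E[NN^*]=\sum_{t=1}^n\varrho^{2t}\E[\zeta_t\zeta_t^\top]$. Bound $\zeta_t\zeta_t^\top$ by three times the sum of the outer products of its three terms. The first term contributes at most $n\sigma^2C$.

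By Parseval's identity, $\Sigma:=\sum_{t=1}^n\varrho^{2t}\E[e_{t-1}e_{t-1}^\top]\preceq n\cV I$. Since $A_t$ is independent of $e_{t-1}$ and distributed as $A_1$, the second term contributes
\[
\E[(A_1-A)\Sigma(A_1-A)^\top]\preceq n\cV\,\E[A_1A_1^\top]\preceq n\cV C .
\]
The third term is bounded in the same way. This proves the first claim.

Next, $\E\norm{\xi_t^j}^2\le\E\norm{u^j_{t-1}}_C^2$ by Assumption~\ref{ass}. Orthogonality, Parseval's identity and Lemma~\ref{lm:scalar} give, at every point of the circle,
\[
\E\norm{\Xi^j}^2\le\sum_{t\ge0}\varrho^{2t}\E\norm{u^j_t}_C^2=\oint\frac{\rho_j^2}{|D_j|^2}\E\norm{W}_C^2\le n\,\cU\rho_j .
\]
By Minkowski's inequality, $(\E\norm{H}^2)^{1/2}\le\alpha\sqrt{n\cU}\sum_j\sqrt{\rho_j}/|D_{j+1}|$. Lemma~\ref{lm:scalar} bounds the sum.
\end{proof}

\begin{lemma}[Stability]\label{lm:stab}
If the constant $c$ in \eqref{eq:cond} is small enough, then $\cV\lesssim v^2$, and $\E\norm{W^0+W^H}_S^2\lesssim nv^2/\alpha$ at every point of the circle.
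\end{lemma}
\begin{proof}
\emph{Pointwise bounds.} On the circle $S\succeq C_\lambda$. Lemmas~\ref{lm:scalar}, \ref{lm:res} and~\ref{lm:noise} give
\begin{align}
\E\norm{W^N}_S^2&\le4\,\E\norm{N}^2_{C_\lambda^{-1}}\lesssim nd_\lambda(\sigma^2+\cV),\label{eq:pN}\\
\norm{W^0}_S^2&\lesssim\frac{\mu Q^2R^2}{|q|^2}=\frac{R^2}{\alpha^2\mu}\le\frac{nR^2}\alpha,\label{eq:p0}\\
\E\norm{W^H}_S^2+\mu\,\E\norm{\Theta^H}^2&\lesssim\frac{\mu Q^2\alpha^2n\,\cU}{|q|}=\alpha Qn\,\cU\lesssim\alpha Ln\,\cU .\label{eq:pH}
\end{align}

\emph{Integrated bounds.} Direct substitution shows that $M^{-1}(N,0)=(W^N,\Theta^N/z)$. By Lemmas~\ref{lm:pass} and~\ref{lm:noise}, every unit vector $y$ satisfies
\[
\oint\E\big(|y^\top W^N|^2+|y^\top\Theta^N|^2\big)\lesssim\alpha n(\sigma^2+\cV).
\]
Let $(\tilde W,\tilde Y)=M^{-1}(0,e_0/\alpha)$. Then $\tilde Y=e_0/q+(\alpha/q)A^\top\tilde W$ and $K\tilde W=-Ae_0/q$. Hence $W^0=z\tilde W$ and $\Theta^0=z^2\tilde Y+(1+z)e_0$, and Lemma~\ref{lm:pass} gives
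\[
\oint\big(\norm{W^0}^2+\norm{\Theta^0}^2\big)\lesssim nR^2 .
\]
Dividing \eqref{eq:pH} by $\mu$, and using $S\succeq\mu I$ and $\oint\mu^{-1}\lesssim\alpha L^2$,
\[
\oint\E\big(\norm{W^H}^2+\norm{\Theta^H}^2\big)\lesssim\alpha^2L^3n\,\cU .
\]

\emph{Combining the bounds.} Adding the three parts, we find a universal $c_1\ge1$, not depending on $c$, such that
\[
\cU\le c_1\Big(d_\lambda(\sigma^2+\cV)+\frac{R^2}\alpha+\alpha L\,\cU\Big),\qquad
\cV\le c_1\Big(\alpha(\sigma^2+\cV)+R^2+\alpha^2L^3\cU\Big).
\]
Take $c=1/(4c_1^2)$. Then $c_1\alpha L\le1/2$, so $\cU\le2c_1(d_\lambda(\sigma^2+\cV)+R^2/\alpha)$. Substituting this in the second inequality,
\[
\cV\le\big(c_1\alpha+2c_1^2\alpha^2L^3d_\lambda\big)(\sigma^2+\cV)+\big(c_1+2c_1^2\alpha L^3\big)R^2\le\tfrac12(\sigma^2+\cV)+(c_1+1)R^2 .
\]
Therefore $\cV\lesssim v^2$ and $\cU\lesssim d_\lambda v^2+R^2/\alpha$. By \eqref{eq:cond}, $\alpha L\,\cU\lesssim v^2/\alpha$. The second claim now follows from \eqref{eq:p0} and \eqref{eq:pH}.
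\end{proof}

\paragraph{Proof of Theorem~\ref{th:upper}.}
Put $\tilde\Omega=C_\lambda^{1/2}\Omega C_\lambda^{1/2}$ and $\Phi=\tr\tilde\Omega+\norm{\tilde\Omega}/\alpha$. On the circle define the deterministic matrices
\[
\Gamma=C_\lambda^{-1/2}(gI+zC)S^{-1/2},\qquad T=I-\Gamma S^{1/2}K^{-1}C_\lambda^{1/2}.
\]
Lemma~\ref{lm:scalar} gives $\norm{\Gamma}\le|g|/\lambda+1\le3n|q|$. Lemma~\ref{lm:res}(a) then gives $\norm{T}\le7n|q|$. The first equation of \eqref{eq:sys} reads
\[
zC_\lambda^{-1/2}A\Theta=T\,C_\lambda^{-1/2}N-\Gamma S^{1/2}(W^0+W^H).
\]
By Lemmas~\ref{lm:noise} and~\ref{lm:stab}, the first term on the right has second moment matrix at most a universal multiple of $(n|q|)^2nv^2I$. By Lemma~\ref{lm:stab}, the second term has mean squared norm $\lesssim(n|q|)^2nv^2/\alpha$. Since $|z|\ge1/2$,
\begin{equation}\label{eq:freq}
\E\norm{A\Theta(z)}_\Omega^2\lesssim(n|q|)^2\,nv^2\Phi .
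\end{equation}
The weights $a_t$ sum to one, so
\[
A\thh-b=\sum_ta_tAe_t=\oint a(1/z)\,A\Theta(z).
\]
We have $a(1/z)=z^{-3(m-1)}a(z)$, $3(m-1)\le n$ and $\varrho^{-n}\le4$. Hence $|a(1/z)|\le4(2/(m|q|))^3\lesssim(n|q|)^{-3}$. Minkowski's inequality, \eqref{eq:freq} and $\oint|q|^{-2}\le n$ give
\[
\big(\E\norm{A\thh-b}_\Omega^2\big)^{1/2}\lesssim\sqrt{nv^2\Phi}\oint(n|q|)^{-2}\le\sqrt{v^2\Phi/n}.
\]
This is the claim for $B=1$. \qed

\subsection{The Lower Bounds and the Uniform Bound}
All hard instances follow one template. It hides the value in states that are never sampled, as in \cite{ajx}. The symbols $x,\xi,\zeta$ below are unrelated to their earlier uses.

The sampled state $i$ is uniform on $\{1,\dots,d\}$, with $\norm{\phi(i)}\le1/4$. We choose $\ts$ with $\norm{\ts}\le1$, and a conditional law of $(x,r)$ given $i$, such that
\[
\norm{x}\le1/4,\qquad|r|\le1,\qquad\E[r-x^\top\ts\mid i]=0 .
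\]
State $i$ pays $r$ and moves to an unsampled state with features $\phi'=(\phi(i)-x)/\gamma$. As $\gamma\ge1/2$, we have $\norm{\phi'}\le1$. That state pays $\phi'^\top\ts$ and moves to an absorbing state with zero features and rewards. The Bellman equation shows that the value function is $\phi^\top\ts$, so the problem lies in $\cP_d$. Its data matrix is $A_t=\phi_tx_t^\top$.

The initial state is $1$ with probability $p$ and is absorbing otherwise, so $\phi_0=p\,\phi(1)$. We write $f_1,\dots,f_d$ for the standard basis.

\paragraph{Proof of Theorem~\ref{th:lower}.}
Set $\delta^2=\sqrt d/(4n)\le1/4$, $\eta=1/(100n)$ and $p=(1-\eta)\delta\sqrt\kappa\le1/2$. The problems are indexed by $h\in\{\pm1\}$ and $s\in\{\pm1\}^d$. They have $\phi(i)=f_i/4$ and $\ts=hf_1$, so $J=hp/4$. Let $O$ be a $d\times d$ matrix whose first column is zero and whose other columns form an orthonormal basis of $s^\perp$.

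Given $i$, with probability $\eta$ we set $(x,r)=(O^\top f_i/4,\,0)$. Otherwise we set $(x,r)=(\xi f_1/4,\,\zeta/4)$, where the pair $(\xi,\zeta)\in\{\pm1\}^2$ has probability
\[
\tfrac14\big(1+\delta s_i(\xi+h\zeta)\big).
\]
Then $\E[\xi\mid i]=\delta s_i$, $\E[\zeta\mid i]=h\delta s_i$ and $O\ts=0$, so the template applies. We have
\[
C=\frac I{16d},\qquad A=\frac{(1-\eta)\delta\,sf_1^\top+\eta O}{16d}.
\]
The columns of $A$ are nonzero and orthogonal, so $A$ is invertible. The solution of $A^\top y=\phi_0$ is $y=4\sqrt\kappa\,s$, whence $\kappa_0=\kappa$.

We use the second moment method \cite{is}. First omit the transitions of probability $\eta$, which changes the law of the $n$ observations by at most $n\eta$ in total variation. An observation is then a function of $(i,\xi,\zeta)$ that does not depend on $(h,s)$. Let $P_h$ be the law of $n$ such triples, averaged over uniform $s$, and let $P_0$ be the uniform law. With $s,s'$ independent and uniform,
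\[
1+\chi^2(P_h\|P_0)=\E\Big(1+\frac{2\delta^2s^\top s'}d\Big)^n\le\cosh^d\Big(\frac{2n\delta^2}d\Big)\le\exp\Big(\frac{2n^2\delta^4}d\Big)=e^{1/8}.
\]
Thus each $P_h$ is within $\frac12(e^{1/8}-1)^{1/2}<0.19$ of $P_0$ in total variation. After restoring the omitted transitions, the two mixtures are within $0.38+2n\eta<1/2$ of each other.

Consequently, for uniform $(h,s)$, the event $h\hat J\le0$ has probability at least $1/4$. On this event $|\hat J-J|\ge p/4$. Some problem in the family therefore has risk at least
\[
\frac{p^2}{64}=\frac{(1-\eta)^2\kappa\sqrt d}{256\,n}\ge\frac{\kappa\sqrt d}{300\,n},
\]
as claimed. \qed

\paragraph{Proof of Corollary~\ref{cor}.}
Here $B=4$, $v^2\le13$ and $\alpha B=c/(2n\eps)$. The left side of \eqref{eq:cond} is at most $c/2+c^2/4\le c$, and $\lambda=8\eps/c$. If $A^\top y=\phi_0$, then $\phi_0^\top\thh-J=y^\top(A\thh-b)$. Theorem~\ref{th:upper} with $\Omega=yy^\top$ gives
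\[
\E(\phi_0^\top\thh-J)^2\lesssim\frac{\norm{y}^2_{C_\lambda}}n\Big(1+\frac{2n\eps}c\Big)\lesssim\eps\norm{y}^2_{C_\eps}.
\]
Taking the infimum over $y$ proves both upper bounds.

For the lower bound, apply Theorem~\ref{th:lower} with $\kappa/17$ in place of $\kappa$. This is allowed because $d\eps\le1$ implies $d\le n$. The resulting problems have $\kappa_\eps=(1+16d\eps)\kappa_0\le\kappa$. \qed

\paragraph{Proof of Proposition~\ref{pr:lstd}.}
Let $\delta=\sqrt{d/n}/100\le0.01$ and $p=\delta\sqrt\kappa$. Use the template with $\phi(i)=f_i/4$, $\ts=f_1$ and $(x,r)=(\xi f_1/4,\zeta/4)$. With probability $\delta$ we take $\xi=\zeta=1$. Otherwise $\xi$ is a uniform sign and $\zeta=-\xi$. Then $A=\delta\mathbf 1f_1^\top/(16d)$, $\kappa_0=p^2/\delta^2=\kappa$ and $J=p/4$.

Let $n_i$ be the number of visits to state $i$. Let $T_i$ be the number of these with $\xi=\zeta$, and let $S_i$ be the sum of $\xi$ over the others. Only the first column of $\hat A$ is nonzero, and
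\[
16n\,\hat A_{i1}=T_i+S_i,\qquad16n\,\hat b_i=T_i-S_i .
\]
The matrix $\hat\Omega$ is diagonal. Its entries $\omega_i\ge0$ are determined by the $n_i$, and $\omega_i>0$ when $n_i>0$. Whatever $\eta_1$ is, it follows that $\tilde\theta_1\le0$ whenever $\sum_i\omega_i(T_i^2-S_i^2)\le0$.

By the Chernoff bound, $\max_in_i\le2n/d$ with probability at least $1-de^{-n/(3d)}\ge1/2$. Condition on any such counts, and put $Z=\sum_i\omega_in_i>0$. Then
\[
\E\sum_i\omega_iT_i^2\le\sum_i\omega_i(n_i\delta+n_i^2\delta^2)\le0.0102\,Z,
\]
so $\sum_i\omega_iT_i^2\ge Z/4$ has probability below $0.05$. The sum $\sum_i\omega_iS_i^2$ has mean $(1-\delta)Z$. Its second moment is at most $3Z^2$, since $\E S_i^4\le3n_i^2$. By the Paley--Zygmund inequality, it exceeds $Z/4$ with probability at least $0.74^2/3>0.18$.

Unconditionally, $\tilde\theta_1\le0$ therefore has probability at least $0.06$. The risk is at least $0.06\,p^2/16\gtrsim\kappa d/n$. \qed

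\paragraph{Proof of Proposition~\ref{pr:gtd}.}
For $d=1$ and large $n$, we have $1/n\le\eps\le1$ and $\eps\lesssim\log^3(n)/n$. Use the template with $\phi(1)=s/4$, $x=r=\xi/4$, $\ts=1$ and $p=1$, where $s\in(0,1]$ and $|\xi|\le1$. Then $A_t=s\xi_t/16$, and $Q_t$ equals a constant $Q_0\in(0,1]$. The error $e_t=\theta_t-1$ satisfies $e_0=-1$ and
\[
w_t=(1-\beta Q_0)w_{t-1}-\beta A_te_{t-1},\qquad e_t=e_{t-1}+\alpha A_tw_{t-1}.
\]
Put $\bar e=\bar\theta-1$. When $A\ne0$, the risk divided by $\kappa_\eps$ equals $A^2\,\E\bar e^2/(C+\eps)$. We bound this ratio from below. Let $\tau=\alpha\beta/256$.

\emph{Case 1: $\tau\le8\sqrt{\log(n)/n}$.} Take $s=\sqrt\eps$ and $\xi\equiv a$, where $a^2=1/(16\eps n^{3/2}\sqrt{\log n})\le1$. Then $\alpha\beta A^2n^2=\tau\eps a^2n^2\le1/2$. Let $e_{\max}=\max_{t\le n}|e_t|$. Since $|1-\beta Q_0|\le1$, we have $|w_t|\le\beta At\,e_{\max}$, and so
\[
|e_t-e_0|\le\tfrac12\alpha\beta A^2n^2e_{\max}\le e_{\max}/4 .
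\]
Hence $e_{\max}\le4/3$ and $|\bar e|\ge2/3$. As $A^2/(C+\eps)=a^2/272$, the ratio is $\gtrsim a^2\gtrsim n^{-1/2}(\log n)^{-7/2}$.

\emph{Case 2: $\tau>8\sqrt{\log(n)/n}$.} Take $s=1$, and let $\xi$ be a sign with mean $a\in[0,1]$. Then $F(a)=\E\bar e^2$ is a polynomial in $a$ of degree at most $n$, nonnegative on $[0,1]$. At $a=0$ the sequence $e_t$ is a martingale, and
\[
\E e_t^2=\E e_{t-1}^2+(\alpha/16)^2\,\E w_{t-1}^2,\qquad\E w_t^2\ge(\beta/16)^2\,\E e_{t-1}^2 .
\]
Thus $\E e_t^2\ge(1+\tau^2)\E e_{t-2}^2$, which gives $\E e_n^2\ge n^8$ for large $n$. Each martingale increment enters $\bar e$ with weight at least $1/(n+1)$. So $F(0)\ge\E e_n^2/(n+1)^2\ge n^6/4$.

Markov's inequality for polynomials states that $\max_{[0,1]}|F'|\le2n^2\max_{[0,1]}|F|$. Let $a_0$ maximize $F$ on $[0,1]$, and take $a=\max\{a_0,1/(4n^2)\}$. Then $F(a)\ge F(a_0)/2\ge n^6/8$ and $A=a/16\ge1/(64n^2)$. The ratio is therefore $\gtrsim1$, which exceeds the claimed bound. \qed

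\end{document}
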